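# The Concave Łukasiewicz Fragment by Minimal Covers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Giannini, Diligenti, Gori and Maggini: the concave McNaughton functions are exactly the functions built from literals and the constant 0 by weak conjunction and strong disjunction. The original proof quotes a representation theorem from polyhedral convex analysis. We replace it with one inequality, applied to a minimal list of affine pieces. The characterization of the convex fragment follows, as does the quadratic programming formulation for kernel machines whose grounded logical constraints lie in the concave fragment.

**Keywords:** Łukasiewicz logic, McNaughton functions, Concavity, Learning from constraints, Quadratic programming

## 1 Introduction

A logical rule becomes a constraint on a learner once its connectives are read as operations on $[0,1]$. Asking for a high truth value gives a convex constraint whenever the truth function is concave, so one would like to know which formulas have this property. For Łukasiewicz logic the answer is due to Giannini, Diligenti, Gori and Maggini [4]. Up to equivalence, they are the formulas obtained from literals and $0$ by the connectives $\wedge$ and $\oplus$.

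These formulas have been studied from several sides. Strong disjunctions of literals are the rules of Probabilistic Soft Logic [1]. Their weak conjunctions are the simple clausal forms of Bofill et al. [2], whose concavity is also noted in recent work on MaxSAT [7]. The result of [4] is developed further in [5, 6]. In both [4] and the journal version [6], its harder direction starts from a quoted theorem, that a convex piecewise linear function is a finite maximum of affine functions [9, Theorem 2.49]. That theorem concerns functions given on polyhedral regions, and it rests on the fact that a convex finite union of polyhedra is a polyhedron. To apply it, one also has to produce the regions and check that the resulting coefficients are integers. The more general max–min representation in [8] is proved by induction over the regions of a hyperplane arrangement.

In this paper we avoid regions altogether. A McNaughton function comes with a finite list of integer affine pieces, from which we delete as many as possible. Each remaining piece is then the only one to agree with the function at some point. One use of concavity at that point shows that the piece lies above the function everywhere. It is therefore nonnegative, which makes it a sum of literals. The proof uses no result from the works above, nor McNaughton's theorem.

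The theorem is not ours, and the ingredients have precedents. The rewriting of a nonnegative integer affine function in terms of literals is the one in [4], and we prove it again here. Discarding superfluous pieces is a standard device in nonsmooth analysis [10], and minimal families of regions are used in [3]. The inequality is the textbook reason why a local maximum of a concave function is global. Our contribution is the observation that these few steps make up a complete proof.

Section 2 contains the characterization. Section 3 turns it into a statement about constraints, Section 4 derives the quadratic program, and Section 5 concludes.

## 2 The Concave Fragment of Łukasiewicz Logic

Formulas are built from variables $x_1,\dots,x_n$ and the constants $0,1$ by connectives with the following meaning on $[0,1]$:

$$\neg x=1-x,\qquad x\wedge y=\min\{x,y\},\qquad x\vee y=\max\{x,y\},$$

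$$x\oplus y=\min\{1,x+y\},\qquad x\otimes y=\max\{0,x+y-1\},\qquad x\to y=\neg x\oplus y.$$

A formula $\varphi$ thus defines a function $f_\varphi:[0,1]^n\to[0,1]$, and two formulas are *equivalent* if they define the same function. Unused variables do not affect concavity, so we assume $n\ge1$.

A *literal* is a variable or a negated variable, and we identify it with its function. A *clause* is a formula $\ell_1\oplus\dots\oplus\ell_k$, where the $\ell_i$ are literals, possibly repeated. The empty clause is the constant $0$. Since literals are nonnegative,

$$\ell_1\oplus\dots\oplus\ell_k=\min\{1,\ \ell_1+\dots+\ell_k\}. \tag{1}$$

**Definition 1.** *The fragment $(\wedge,\oplus)^*$ consists of the formulas equivalent to one built from literals and $0$ by $\wedge$ and $\oplus$. The fragment $(\otimes,\vee)^*$ consists of the formulas equivalent to one built from literals and $1$ by $\otimes$ and $\vee$.*

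We include the constants as in [6]. Remark 1 explains their role.

**Definition 2.** *A* cover *of $f:[0,1]^n\to[0,1]$ is a finite set $P$ of affine functions with integer coefficients such that, at each point of the cube, some member of $P$ agrees with $f$. A cover is* minimal *if none of its proper subsets is a cover. A* McNaughton function *is a continuous $f$ that has a cover.*

This is the usual notion of McNaughton function, with a name given to the list of pieces. Being finite, every cover contains a minimal one.

### 2.1 Concave McNaughton Functions

We begin with the routine direction.

**Lemma 1.** *For every formula $\varphi$, the function $f_\varphi$ is a McNaughton function. If $\varphi\in(\wedge,\oplus)^*$, it is concave.*

*Proof.* Both claims follow by induction on formulas. Variables and constants are McNaughton functions, and the connectives are continuous. If $P$ and $Q$ cover the arguments of a connective, its result is covered by the functions $0$, $1$, $p$, $q$, $1-p$, $p+q$, $p+q-1$ and $1-p+q$, with $p\in P$ and $q\in Q$. For the second claim, literals and constants are affine, while $\wedge$ and $\oplus$ involve only sums and minima, which preserve concavity. ∎

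**Theorem 1.** *A function $f:[0,1]^n\to[0,1]$ is a concave McNaughton function if and only if $f=f_\psi$ for some $\psi\in(\wedge,\oplus)^*$. In that case $f=\min_{p\in P}p$ for every minimal cover $P$, and $\psi$ can be chosen as a weak conjunction of clauses, one for each $p\in P$.*

*Proof.* Lemma 1 gives the "if" part. Conversely, let $f$ be a concave McNaughton function, let $P$ be a minimal cover, and fix $p\in P$.

*Step 1: $p\ge f$ on the cube.* By minimality, there is a point $x$ at which $p$ is the only member of $P$ that agrees with $f$. Given $y\in[0,1]^n$, let $z=(1-t)x+ty$. For small $t>0$, the finitely many other members still differ from $f$ at $z$, by continuity. Hence $p(z)=f(z)$. Since $f-p$ is concave,

$$0=(f-p)(z)\ \ge\ (1-t)(f-p)(x)+t\,(f-p)(y)=t\,(f-p)(y),$$

so $p(y)\ge f(y)$.

*Step 2: $p$ is a sum of literals.* Let $a_j$ be the coefficient of $x_j$ in $p$. Put $\ell_j=x_j$ if $a_j\ge0$, and $\ell_j=1-x_j$ otherwise. Then

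$$p=c+|a_1|\ell_1+\dots+|a_n|\ell_n$$

for an integer $c$. At the vertex $v$ where all the $\ell_j$ vanish, Step 1 gives $c=p(v)\ge f(v)\ge0$. As $c=c\,x_1+c\,(1-x_1)$, the function $p$ is a (possibly empty) sum of literals.

By (1), $\min\{1,p\}$ is the function of a clause $\psi_p$. Every member of $P$ lies above $f$, and at each point one of them equals $f$, so $f=\min_{p\in P}p$. Since $f\le1$, the formula $\bigwedge_{p\in P}\psi_p$ defines $f$. ∎

We can now read off the characterization of both fragments.

**Corollary 1.** *For every formula $\varphi$, the function $f_\varphi$ is concave if and only if $\varphi\in(\wedge,\oplus)^*$, and convex if and only if $\varphi\in(\otimes,\vee)^*$. Every convex McNaughton function is defined by a formula in $(\otimes,\vee)^*$.*

*Proof.* By Lemma 1, $f_\varphi$ is a McNaughton function. The concave case thus follows from Theorem 1, because the fragment is closed under equivalence. Negation exchanges concave and convex McNaughton functions and, by the De Morgan laws, it exchanges the two fragments. ∎

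*Remark 1.* If $f$ is not identically zero, Step 1 shows that no $p\in P$ is zero. Then no clause is empty, and the formula is built from literals alone, as the definition in [4] requires. The zero function does need the constant added in [6], because every formula built from literals by $\wedge$ and $\oplus$ has value at least $\frac12$ at $(\frac12,\dots,\frac12)$. Dually, $(\otimes,\vee)^*$ needs the constant $1$ only for the function identically equal to $1$.

*Remark 2.* A familiar direct route to $f=\min_p p$ selects the pieces that agree with $f$ on a set with nonempty interior. One must then show that these interiors have dense union, and pass to the limit to reach the remaining points. A minimal cover needs neither step, since it accounts for every point by definition. Integrality needs no argument either, since pieces are only deleted.

*Example 1.* The formula $(x\to y)\otimes(y\to x)$ defines the concave function $1-|x-y|$, which has the cover

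$$\{\,1-x+y,\quad 1+x-y,\quad 1+2x-2y\,\}.$$

The last member agrees with the function along the diagonal, but it equals $-1$ at $(0,1)$ and so is not a sum of literals. Both steps can therefore fail for a cover that is not minimal. Deleting this member leaves a minimal cover, which yields the familiar equivalent formula $(\neg x\oplus y)\wedge(x\oplus\neg y)$.

## 3 Constraints

We recall the learning setting of [4]. There are $J$ predicates

$$g_j(\mathbf s)=\omega_j\cdot\phi_j(\mathbf s)+b_j,\qquad j=1,\dots,J,$$

where $\phi_j$ is a fixed feature map into $\mathbb R^{N_j}$ and $\omega_j,b_j$ are unknown. Each $g_j$ is evaluated on a finite sample $\mathscr S_j$, some of whose points $\mathbf s_{jl}$ carry labels $y_{jl}\in\{-1,1\}$.

A finite first-order knowledge base is grounded on the samples by expanding $\forall$ into $\wedge$ and $\exists$ into $\vee$. This gives propositional formulas $\varphi_1,\dots,\varphi_H$, whose variables stand for values $g_j(\mathbf s)$ with $\mathbf s\in\mathscr S_j$. We collect these values in a vector $\bar{\mathbf g}$. With slack variables $\xi_{jl},\xi_h\ge0$, the pointwise, consistency and logical constraints are, respectively,

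$$y_{jl}\,(2g_j(\mathbf s_{jl})-1)\ge1-2\xi_{jl}\qquad\text{for all } j,l, \tag{2}$$

$$0\le g_j(\mathbf s)\le1\qquad\text{for all } j \text{ and } \mathbf s\in\mathscr S_j, \tag{3}$$

$$1-f_{\varphi_h}(\bar{\mathbf g})\le\xi_h\qquad\text{for all } h. \tag{4}$$

Suppose that every $\varphi_h$ belongs to $(\wedge,\oplus)^*$. This assumption concerns the grounded formulas, since expanding $\exists$ can destroy concavity. Let $P_h$ be a minimal cover of $f_{\varphi_h}$. Under (3), the vector $\bar{\mathbf g}$ lies in the cube, where $f_{\varphi_h}=\min_{p\in P_h}p$ by Theorem 1. Hence (4) is then equivalent to

$$1-p(\bar{\mathbf g})\le\xi_h\qquad\text{for all } h \text{ and all } p\in P_h. \tag{5}$$

## 4 Learning by Quadratic Programming

Given $C_1,C_2>0$, the primal problem of [4] is

$$\min\ \frac12\sum_j\|\omega_j\|^2+C_1\sum_{j,l}\xi_{jl}+C_2\sum_h\xi_h\qquad\text{subject to (2), (3), (4) and }\xi\ge0. \tag{6}$$

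**Corollary 2.** *If all the grounded formulas belong to $(\wedge,\oplus)^*$, replacing (4) by (5) turns (6) into a convex quadratic program with the same objective and the same feasible set.*

*Proof.* Section 3 shows that the feasible set is unchanged. Each $g_j(\mathbf s)$ is linear in $(\omega_j,b_j)$, so (2), (3) and (5) are finitely many affine inequalities in the unknowns. The objective is a positive semidefinite quadratic form plus a linear one. ∎

Feature maps into an infinite-dimensional Hilbert space reduce to this case. Projecting $\omega_j$ onto the span of the finite set $\phi_j(\mathscr S_j)$ preserves all sample values and does not increase the norm.

## 5 Conclusions

The characterization of the concave Łukasiewicz fragment comes down to two observations. Every member of a minimal cover of a concave McNaughton function lies above that function, and an integer affine function that is nonnegative on the cube is a sum of literals. The same cover supplies both the clauses of a defining formula and the linear constraints of the learning problem.
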